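# An Integral Test for Consistency of Stochastic Gradient Algorithms for ARMAX Models with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how heavy the noise may be before the residual based and innovation based stochastic gradient algorithms lose consistency. The system is a stable ARMAX model with a constant disturbance, at least one output lag, and coprime autoregressive and moving average polynomials. The input is deterministic, bounded and persistently exciting, and the usual positive real conditions hold. The noise $v$ is i.i.d. and nondegenerate, with either a finite mean or tails regularly varying with index $-\alpha<0$. We prove that the estimates converge almost surely and that the autoregressive and moving average coefficients are always recovered. The input gains and the disturbance are recovered if and only if $\int_1^\infty \mathrm ds/(s\,\mathrm E\min\{1+v^2,s\})=\infty$. Otherwise, from every initial estimate, each of their estimates converges to a random variable without atoms. Finite variance is therefore not necessary for consistency, and no moment of order below two is sufficient.**

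Keywords: Identification, stochastic gradient, strong consistency, infinite variance, integral test.

## I. INTRODUCTION

The stochastic gradient (SG) algorithm uses the step size $1/r(t)$, where $r(t)$ is the accumulated energy of the information vectors. Its martingale analysis goes back to [2]–[4]. Ding and Chen [1] studied two versions of it for ARMAX models with a constant disturbance, without high-order noise moments. Their consistency theorems assume bounded variance, persistently exciting information vectors, and $\sum 1/r(t)=\infty$.

The last condition restricts the noise, because $r(t)$ contains the energy of the outputs. Indeed, an example in Section II of [1] shows growing noise overwhelming a binary input. This suggests the following question:

> For which noise distributions are the two SG algorithms consistent, and which parameters are lost when the tails become too heavy?

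Existing SG theory gives conditions on the information vectors. For models without a moving average part, Chen and Guo [5] showed, under a pathwise noise condition, that consistency from all initial values is equivalent to the decay of a matrix product. This decay can fail when the condition number of the information matrix is $O((\log r(t))^{1+\delta})$ [6]. Yao and Zhang [7] recently proved it for $O((\log r(t))^{\alpha})$, $\alpha<1$, provided that $r(t)=O(r(t-1))$. The probabilistic noise assumption in this theory is a finite conditional variance, and the nonlinear extension [8] assumes moments above two. Random limits caused by feedback were found in [9].

For infinite variance, consistency is known for off-line estimators of autoregressive and ARMA models [10], [11], and for recursive M-estimators of autoregressions [12]. Stochastic approximation with such noise has been analyzed for prescribed step sizes [13], [14]. The finite-sample identification bounds in [15] require moments above two. To our knowledge, the question above has not been treated.

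We answer it for i.i.d. noise with a finite mean or power-type tails, under Assumptions (A1)–(A5) below. The answer is a single integral of the noise distribution. Excitation is assumed of the input only, and nothing is assumed about $r(t)$. The necessity part holds with probability one and from every initial estimate, although the recursion is nonlinear.

Section II states the assumptions, and Section III bounds the estimation error. Sections IV and V treat the two outcomes of the integral test. Section VI shows that the finite mean cannot be replaced by a weaker moment condition alone. Section VII gives an example, and Section VIII concludes.

## II. THE PROBLEM FORMULATION

The system is
$$A(z)y(t)=z^{-d}B(z)u(t)+D(z)v(t)+f,\qquad t\ge1,\tag{1}$$
where $z^{-1}$ is the backward shift and
$$A(z)=1+\sum_{i=1}^{n_a}a_iz^{-i},\quad B(z)=\sum_{i=0}^{n_b}b_iz^{-i},\quad D(z)=1+\sum_{i=1}^{n_d}d_iz^{-i}.$$
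Let $\theta=[a_1,\dots,a_{n_a},b_0,\dots,b_{n_b},d_1,\dots,d_{n_d},f]^{\mathrm T}$. Both algorithms of [1] have the form
$$\hat\theta(t)=\hat\theta(t-1)+k(t)e(t),\qquad e(t)=y(t)-\varphi^{\mathrm T}(t)\hat\theta(t-1),\tag{2}$$
$$k(t)=\varphi(t)/r(t),\qquad r(t)=r(t-1)+|\varphi(t)|^2,\qquad r(0)=1,\tag{3}$$
$$\varphi(t)=[-y(t-1),\dots,-y(t-n_a),u(t-d),\dots,u(t-d-n_b),\eta(t-1),\dots,\eta(t-n_d),1]^{\mathrm T},\tag{4}$$
$$\eta(t)=\kappa(t)e(t),\qquad \kappa(t)=1-\iota\gamma(t),\qquad \gamma(t)=|\varphi(t)|^2/r(t).\tag{5}$$
Here $|\cdot|$ is the Euclidean norm. The choice $\iota=0$ gives the innovation based algorithm. The choice $\iota=1$ gives $\eta(t)=y(t)-\varphi^{\mathrm T}(t)\hat\theta(t)$, the residual based algorithm. We set $y(t)=v(t)=\eta(t)=0$ for $t\le0$, and $\hat\theta(0)$ is any deterministic vector.

We use the following assumptions.

**(A1)** $n_a\ge1$, the zeros of $z^{n_a}A(z)$ lie in $|z|<1$, and $z^{n_a}A(z)$ and $z^{n_d}D(z)$ are coprime.

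**(A2)** On $|z|=1$, $\operatorname{Re}D(z)>0$ if $\iota=1$, and $\operatorname{Re}D(z)>1/2$ if $\iota=0$.

**(A3)** The input is deterministic and bounded. With $\chi_u(t)=[u(t-d),\dots,u(t-d-n_a-n_b),1]^{\mathrm T}$, there are $N_0$ and $c>0$ such that $\sum_{i=0}^{N_0-1}\chi_u(t+i)\chi_u^{\mathrm T}(t+i)\ge cI$ for all $t\ge1$.

**(A4)** The $v(t)$, $t\ge1$, are independent copies of a nonconstant random variable $v$.

**(A5)** One of the following holds:

- (a) $\mathrm E|v|<\infty$ and $\mathrm Ev=0$. In this case put $p=1$.
- (b) For some $0<p<1$ and $0<q<2p/(2-p)$, $\mathrm E|v|^p<\infty$ and $\liminf_{s\to\infty}s^qP(|v|>s)>0$.

As in [1], a nonzero mean is absorbed in $f$. If $P(|v|>s)$ is regularly varying with index $-\alpha\in[-1,0)$, then (b) holds with $p<\alpha<q$ close to $\alpha$. Thus (A5) covers all stable laws, symmetric or not.

Write $\tilde\theta(t)=\hat\theta(t)-\theta$. The subscript $v$ selects the coordinates $(a_i,d_i)$, and the subscript $u$ selects $(b_i,f)$. In particular, $\varphi_u(t)$ is deterministic and bounded. Predictability refers to $\mathscr F_t=\sigma(v(1),\dots,v(t))$. The letters $c,C$ denote positive deterministic constants that may change, while constants in pathwise $O(\cdot)$ bounds may be random.

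Let $\varphi_0(t)$ be (4) with $v$ in place of $\eta$, so that $y(t)=\varphi_0^{\mathrm T}(t)\theta+v(t)$. Put $Q(t)=\sum_{i=1}^t[1+v^2(i)]$. The filters $1/A$ and $1/D$ are stable, and $r(t)\ge1+t+\sum_{i<t}y^2(i)$. Hence
$$\sum_{i=1}^t|\varphi_0(i)|^2\le C[1+Q(t-1)],\qquad 1+Q(t-1)\le Cr(t).\tag{6}$$
Our test is stated in terms of
$$m(s)=\mathrm E\min\{1+v^2,s\},\qquad \mathcal I=\int_1^\infty\frac{\mathrm ds}{s\,m(s)}.\tag{7}$$
Under (A5)(b), $m(s)\ge cs^{1-q/2}$ for $s\ge1$, so $\mathcal I<\infty$.

## III. THE BOUNDEDNESS OF THE ESTIMATION ERROR

We need four lemmas. The first is a form of Erickson's test [16], and its proof is included for completeness.

**Lemma 1:** Let $\omega$ be a finite measure on $[1,\infty)$. Then $\sum_{t\ge0}\omega([Q(t),\infty))$ is a.s. finite if $\int s\,m(s)^{-1}\omega(\mathrm ds)<\infty$, and a.s. infinite otherwise.

*Proof.* The sum equals $\int\tau(s)\,\omega(\mathrm ds)$, where $\tau(s)=\min\{t:Q(t)>s\}$. Wald's identity for the steps truncated at $s$ gives $m(s)\mathrm E\tau(s)\le2s$. This proves the first claim.

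Markov's inequality for the same steps gives $P(Q(n)>s)\le nm(s)/s$. Therefore $P(\tau(s)\ge s/(2m(s)))\ge1/2$. Suppose that the sum is finite with positive probability. By the Hewitt–Savage law, it is at most some constant $K$ on an event of probability at least $3/4$. Integrating over this event gives $K\ge\frac18\int s\,m(s)^{-1}\omega(\mathrm ds)$. □

Next we make the classical truncation
$$v(t)=w(t)+\mu(t)+\check v(t),\quad \mu(t)=\mathrm E[v;|v|^p\le t],\quad \check v(t)=v(t)1_{\{|v(t)|^p>t\}}.\tag{8}$$
The $w(t)$ are independent and centered. Let $\sigma_t^2=\mathrm Ew^2(t)$.

**Lemma 2:** Under (A1)–(A5), almost surely $\check v(t)=0$ for large $t$, the series $\sum k(t)w(t)$ converges, and
$$\sum\sigma_t^2|k(t)|^2<\infty,\qquad \sum|k(t)|^2v^2(t)<\infty,\qquad \sigma_t^2/r(t)\to0.\tag{9}$$
In case (a), $\mu(t)\to0$ and $\sum|\mu(t)-\mu(t-1)|<\infty$. In case (b), $\sum\mu^2(t)/r(t)<\infty$ a.s.

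*Proof.* The claim on $\check v$ follows from $\mathrm E|v|^p<\infty$ and the Borel–Cantelli lemma.

In case (a), $r(t-1)\ge t$, $\mu(t)\to\mathrm Ev=0$, and the variation of $\mu$ is at most $\mathrm E|v|$.

In case (b), choose $\beta_0\in(2/p-1,2/q)$. For large $t$ we have $P(Q(t)\le t^{\beta_0})\le\exp(-ct^{1-q\beta_0/2})$, which is summable. By (6), $1/r(t-1)=O(t^{-\beta_0})$ a.s. Since $|\mu(t)|\le t^{1/p-1}\mathrm E|v|^p$, the series $\sum\mu^2/r$ converges.

In both cases $1/r(t-1)=O(t^{1-2/p})$. Also $|k(t)|^2\le1/r(t-1)-1/r(t)$ and $\sigma_t^2\le\mathrm E[v^2;|v|^p\le t]$. With $F$ the law of $v$, it follows that
$$\sum\sigma_t^2|k(t)|^2\le\int_{s\ne0}\frac{s^2F(\mathrm ds)}{r(\lceil|s|^p\rceil-1)}=O(\mathrm E|v|^p).$$
Hence $\sum kw$ and $\sum|k|^2w^2$ converge a.s. So does $\sum|k|^2\mu^2$, by $\sum|k|^2\le1$ in case (a) and by $|k|^2\le1/r$ in case (b). Finally, dominated convergence gives $\sigma_t^2=o(t^{2/p-1})$. □

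We now put both algorithms in one state-space form. Let $\mathbf d=[d_1,\dots,d_{n_d}]^{\mathrm T}$ and
$$x(t)=[\eta(t)-v(t),\dots,\eta(t-n_d+1)-v(t-n_d+1)]^{\mathrm T}.$$
Then $\varphi(t)=\varphi_0(t)+Jx(t-1)$, where $J$ places a vector in the coordinates of $\mathbf d$. Write $x^+[\xi]=[\xi,x_1,\dots,x_{n_d-1}]^{\mathrm T}$, and let $\mathbf e_1$ be the first unit vector of $\mathbb R^{n_d}$. These vectors are empty if $n_d=0$. For $X=(\vartheta,x)$ define
$$\zeta_t(X)=-\varphi^{\mathrm T}(t)\vartheta-\mathbf d^{\mathrm T}x,\qquad W_t(X)=\frac{\zeta_t^2(X)+|x|^2}{r(t)},$$
$$M_tX=\big(\vartheta+k(t)\zeta_t(X),\ x^+[\kappa(t)\zeta_t(X)]\big),\qquad L_t=\big(k(t),\ (\kappa(t)-1)\mathbf e_1\big).$$
Put $X(t)=(\tilde\theta(t),x(t))$ and $\zeta(t)=\zeta_t(X(t-1))$. Then (2)–(5) give
$$e(t)=v(t)+\zeta(t),\qquad X(t)=M_tX(t-1)+L_tv(t).\tag{10}$$
The quantities $\zeta(t)$, $M_t$ and $L_t$ are predictable.

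**Lemma 3:** Under (A2), there are a positive definite quadratic form $S$ and constants $c_0>0$, $\lambda_0\in(0,1)$ with the following properties. Let $\|(\vartheta,x)\|_t^2=|\vartheta|^2+S(x)/r(t)$. For all $X$ and all real $\nu_1,\nu_2$,
$$\|M_tX+(\nu_1k(t),\nu_2\mathbf e_1)\|_t^2\le\|X\|_{t-1}^2-2c_0W_t(X)+C\frac{\nu_1^2+\nu_2^2}{r(t)}.\tag{11}$$
Moreover, $\|L_t\|_t\le C|k(t)|$, $W_t(X)\le C\|X\|_{t-1}^2$, and
$$S(x^+[-\kappa\mathbf d^{\mathrm T}x])\le\lambda_0^2S(x),\qquad 0\le\kappa\le1.\tag{12}$$

*Proof.* Let $g_0=(1+\iota)/2$. We use the positive real lemma in the form
$$2\xi(g_0\xi+\mathbf d^{\mathrm T}x)\ge S(x^+[\xi])-S(x)+c(\xi^2+|x|^2).\tag{13}$$
To obtain it, take $c$ small and factor $2\operatorname{Re}(D-1+g_0)-c(n_d+1)=|\sum_{i=0}^{n_d}h_iz^{-i}|^2$ on the unit circle, with real $h_i$. The matrix of the form
$$2\xi(g_0\xi+\mathbf d^{\mathrm T}x)-c(\xi^2+|x|^2)-\Big(h_0\xi+\sum_{i\ge1} h_ix_i\Big)^2$$
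has zero sum along each diagonal. The form therefore equals $S(x^+[\xi])-S(x)$ for some quadratic form $S$. Iterating (13) with $\xi=0$ gives $S(x)\ge c|x|^2$. For $\xi=-\kappa\mathbf d^{\mathrm T}x$, the left side of (13) is nonpositive, which gives (12).

Write $\zeta=\zeta_t(X)$ and $\xi=\kappa(t)\zeta$. If $\iota=0$, then $\gamma\le1$ gives
$$|\vartheta+k\zeta|^2\le|\vartheta|^2-\frac{2\xi(\xi/2+\mathbf d^{\mathrm T}x)}{r(t)}.$$
If $\iota=1$, then
$$|\vartheta+k\zeta|^2=|\vartheta|^2-\frac{2\xi(\xi+\mathbf d^{\mathrm T}x)}{r(t-1)}-\frac{\gamma\zeta^2}{r(t)},\qquad \frac{\xi^2}{r(t-1)}=\frac{(1-\gamma)\zeta^2}{r(t)}.$$
In either case (13) yields $\|M_tX\|_t^2\le\|X\|_{t-1}^2-cW_t(X)$, and hence also the bound on $W_t$.

Since $|\varphi^{\mathrm T}\vartheta|\le|\zeta|+C|x|$, the cross term on the left of (11) is at most $C(|\nu_1|+|\nu_2|)(|\zeta|+|x|)/r(t)$. Young's inequality and $|k|^2\le1/r$ now give (11). The bound on $L_t$ follows from $\gamma^2/r\le|k|^2$. □

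Applying (12) to the second component of (10), we obtain
$$\sqrt{S(x(t))}\le\big(\lambda_0+C|\tilde\theta_v(t-1)|\big)\sqrt{S(x(t-1))}+C|\tilde\theta(t-1)||\varphi_0(t)|+C|v(t)|.\tag{14}$$

The last lemma adapts the Robbins–Siegmund argument [17] to remainders that need not be integrable.

**Lemma 4:** Let $\varepsilon>0$ be $\mathscr F_T$-measurable. Let the adapted process $V$ satisfy $V(t)=Y(t)+G(t)w(t)+R(t)$ for $t>T$, with $Y$ and $G$ predictable. Put
$$Z(t)=\varepsilon^2+\|V(t)\|_t^2+c_0\sum_{i=T+1}^tW_i(V(i-1)).$$
Suppose that, for a predictable $a(t)\ge0$,
$$\|Y(t)\|_t^2+\sigma_t^2\|G(t)\|_t^2+c_0W_t(V(t-1))\le\|V(t-1)\|_{t-1}^2+a(t)Z(t-1).\tag{15}$$
Then, conditionally on $\mathscr F_T$,
$$Z(t)\prod_{i=T+1}^t(1+a(i))^{-1}(1+\|R(i)\|_i/\varepsilon)^{-2}$$
is a nonnegative supermartingale. If (15) holds only up to a stopping time, the conclusion holds for the stopped process.

*Proof.* Let $Z^\circ(t)$ be $Z(t)$ with $V(t)$ replaced by $V(t)-R(t)$. By (15), $\mathrm E[Z^\circ(t)|\mathscr F_{t-1}]\le(1+a(t))Z(t-1)$. The triangle inequality and $Z^\circ\ge\varepsilon^2$ give $Z(t)\le(1+\|R(t)\|_t/\varepsilon)^2Z^\circ(t)$. □

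Put $\bar\mu=\mu$ in case (a) and $\bar\mu=0$ in case (b).

**Theorem 1:** Under (A1)–(A5), the following hold almost surely for both algorithms.

(i) $|\tilde\theta(t)|$ has a finite limit, and $\sum|\hat\theta(t)-\hat\theta(t-1)|^2<\infty$.

(ii) There is a sequence $h(t)\ge0$ with $\sum h^2(t)/r(t)<\infty$ such that
$$|\zeta(t)|+|x(t-1)|+|\varphi_0^{\mathrm T}(t)\tilde\theta(t-1)|=O\big(h(t)+|\bar\mu(t-1)|\big).\tag{16}$$

(iii) $r(t)=O(1+Q(t-1))$, and $\sum1/r(t)=\infty$ if and only if $\mathcal I=\infty$.

*Proof.* With only a first moment, the truncation bias may decay too slowly to be summed. We absorb it in the disturbance parameter.

Let $X^\circ=(-D(1)\mathbf e_f,[1,\dots,1]^{\mathrm T})$, where $\mathbf e_f$ is the unit vector of the coordinate $f$. The last entry of $\varphi(t)$ is $1$, so $\zeta_t(X^\circ)=1$ and $M_tX^\circ=X^\circ+L_t$. By (8) and (10), the process $V(t)=X(t)+\bar\mu(t)X^\circ$ has the form required in Lemma 4, with
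$$Y(t)=M_tV(t-1)+[\mu(t)-\bar\mu(t)]L_t,\qquad G(t)=L_t,$$
$$R(t)=\check v(t)L_t+[\bar\mu(t)-\bar\mu(t-1)](L_t+X^\circ).$$
By (11), condition (15) holds with $T=0$, $\varepsilon=1$ and
$$a(t)=C[\mu(t)-\bar\mu(t)]^2/r(t)+C\sigma_t^2|k(t)|^2.$$
Lemma 2 shows that $\sum a(t)$ and $\sum\|R(t)\|_t$ are a.s. finite. Hence $Z(t)$ converges. It follows that $\sum W_t(V(t-1))<\infty$ and that $\|V(t)\|_t$ converges. Since $\bar\mu(t)\to0$, $\|X(t)\|_t$ converges too, and $\hat\theta(t)$ is bounded.

Take $h^2(t)=r(t)W_t(V(t-1))$. Then (16) holds for $\zeta$ and $x$. For the remaining term, use
$$\varphi_0^{\mathrm T}(t)\tilde\theta(t-1)=-\zeta(t)-\hat\theta^{\mathrm T}(t-1)Jx(t-1).$$
This proves (ii).

By (9) and (16), $\sum|k|^2e^2<\infty$. Also $[\eta(t)-v(t)]^2/r(t)\le2\zeta^2/r+2|k|^2v^2\to0$. Thus $S(x(t))/r(t)\to0$, and (i) follows.

Kronecker's lemma and (16) give $\sum_{i\le t}|x(i-1)|^2=o(r(t))$. Together with (6), this shows that $r(t)$ is comparable to $1+Q(t-1)$. Lemma 1 with $\omega(\mathrm ds)=s^{-2}\mathrm ds$ completes (iii). □

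## IV. THE CONSISTENT CASE

Let $n=n_a+n_d$, let $\chi_v(t)=[v(t-1),\dots,v(t-n)]^{\mathrm T}$, and let $\chi(t)$ stack $\chi_v(t)$ and $\chi_u(t)$. For a fixed vector $\vartheta$, write
$$\varphi_0^{\mathrm T}(t)\vartheta=-\tilde A(z)y(t)+z^{-d}\tilde B(z)u(t)+\tilde D(z)v(t)+\tilde f,$$
where $\tilde A$ and $\tilde D$ have no constant term. For $t>n_a$, (1) gives
$$\begin{aligned}A(z)[\varphi_0^{\mathrm T}(t)\vartheta]&=(A\tilde D-\tilde AD)v(t)+z^{-d}(A\tilde B-\tilde AB)u(t)+A(1)\tilde f-\tilde A(1)f\\&=:\chi^{\mathrm T}(t)\Lambda\vartheta.\end{aligned}\tag{17}$$
The coefficient vector of $\chi_v$ depends only on $\vartheta_v$; call it $\Lambda_v\vartheta_v$. By coprimeness, $A\tilde D=\tilde AD$ forces $\tilde A=\tilde D=0$. So $\Lambda_v$ is injective. Since $A(1)\ne0$, $\Lambda$ is injective as well.

**Theorem 2:** Assume (A1)–(A5) and $\mathcal I=\infty$. Then $\hat\theta(t)\to\theta$ a.s. for both algorithms.

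*Proof.* We apply the window argument of [1] to a random subset of the windows. Let $N$ be a multiple of $N_0$, and put $t_j=j(n+N)$. Call the block $(t_j,t_{j+1}]$ good if
$$\sum_{t=t_j+n+1}^{t_{j+1}}\chi(t)\chi^{\mathrm T}(t)\ge I.$$
These events are independent for different $j$.

Choose $K$ so that the law of $v$ given $|v|\le K$ is nondegenerate, and condition on $|v(t)|\le K$ throughout the block. By (A3), the matrix above has conditional mean at least $cNI$; the conditional mean of $v$ is absorbed by the constant entry of $\chi_u$. The entries have conditional variance at most $CN$. For a large fixed $N$, every block is therefore good with probability at least $\frac12P(|v|\le K)^{n+N}$. By the strong law, the good blocks have positive lower density. Since $r$ is increasing, Theorem 1(iii) gives
$$\sum_{j\text{ good}}1/r(t_{j+1})=\infty\quad\text{a.s.}$$

On a good block, (17) gives $|\vartheta|^2\le C\sum_{t_j<t\le t_{j+1}}[\varphi_0^{\mathrm T}(t)\vartheta]^2$ for every $\vartheta$. Take $\vartheta=\tilde\theta(t_j)$. Using (16), $\bar\mu\to0$ and $|\varphi_0(t)|^2\le Cr(t)$, we get
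$$\frac{|\tilde\theta(t_j)|^2}{r(t_{j+1})}\le\frac{o(1)}{r(t_{j+1})}+O(1)\sum_{t_j<t\le t_{j+1}}\Big[\frac{h^2(t)}{r(t)}+|\hat\theta(t)-\hat\theta(t-1)|^2\Big].$$
The last term is summable in $j$. Hence the limit of $|\tilde\theta(t)|$ cannot be positive. □

## V. THE PARTIALLY CONSISTENT CASE

Now let $\mathcal I<\infty$. Then $\mathrm Ev^2=\infty$, so $t=o(Q(t))$ and $t=o(r(t))$ a.s. Define the predictable sequence $\nu(t)=\zeta(t)+\mu(t)$, so that $e=w+\nu+\check v$. Lemma 2 and Theorem 1 give
$$\sum_{t}\frac{1+\nu^2(t)+|x(t-1)|^2+[\varphi_0^{\mathrm T}(t)\tilde\theta(t-1)]^2}{r(t)}<\infty\quad\text{a.s.}\tag{18}$$

**Theorem 3:** Assume (A1)–(A5) and $\mathcal I<\infty$. For both algorithms, almost surely $\hat\theta_v(t)\to\theta_v$, and $\hat\theta_u(t)$ has a finite limit $\hat\theta_u(\infty)$.

*Proof.* The increments of $\hat\theta_u$ are $\varphi_u(w+\nu+\check v)/r$. Their sum converges by Lemma 2, (18) and the Cauchy–Schwarz inequality. By Theorem 1(i), $|\tilde\theta_v(t)|$ then converges. It suffices to find a subsequence along which it tends to zero.

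We first show that
$$\sum_{i=1}^t[\varphi_0^{\mathrm T}(i)\tilde\theta(t)]^2=o(r(t))\quad\text{a.s.}\tag{19}$$
With $\tilde\theta(i-1)$ in place of $\tilde\theta(t)$, this follows from (18) and Kronecker's lemma. To estimate the effect of the replacement, fix $K>1$. By (6), the indices with $r(i)<r(t)/K$ contribute $O(r(t)/K)$, with a constant independent of $K$. For the other indices, $\sum_{j=i}^t\gamma(j)\le1+\log K$. Hence, for large $t$,
$$|\tilde\theta(t)-\tilde\theta(i-1)|\le\Big|\sum_{j=i}^tk(j)w(j)\Big|+\Big[(1+\log K)\sum_{j\ge i}\frac{\nu^2(j)}{r(j)}\Big]^{1/2}.$$
This tends to zero uniformly over these indices, so they contribute $o(r(t))$. Letting $K\to\infty$ proves (19).

Put $\Gamma(t)=Q(t)^{-1}\sum_{i=n_a+1}^t\chi_v(i)\chi_v^{\mathrm T}(i)$. Apply (17) with $\vartheta=\tilde\theta(t)$. The part containing $\chi_u$ has sum of squares $O(t)$. Thus (19) and Theorem 1(iii) give
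$$[\Lambda_v\tilde\theta_v(t)]^{\mathrm T}\,\Gamma(t)\,[\Lambda_v\tilde\theta_v(t)]\to0\quad\text{a.s.}$$

We claim that $\Gamma(t)\to I$ in probability. For the diagonal entries, this follows from $t/Q(t)\to0$ and $\mathrm E[v^2(i)/Q(t)]\le1/t$ for $i\le t$. By exchangeability, the mean absolute value of an off-diagonal entry is at most
$$\frac1{t-1}\mathrm E\frac{(\sum_{i\le t}|v(i)|)^2}{Q(t)}\le\frac{2t}{t-1}\Big(K^2\,\mathrm E\frac t{Q(t)}+P(|v|>K)\Big).$$
Here we used $(\sum_{i\le t}|v(i)|)^2\le2K^2t^2+2Q(t)\#\{i\le t:|v(i)|>K\}$. Letting $t\to\infty$ and then $K\to\infty$ proves the claim.

Consequently $\Gamma(t)\to I$ a.s. along a subsequence. Since $\Lambda_v$ is injective, $\tilde\theta_v(t)\to0$ along it. □

Summability of $1/r(t)$ does not by itself exclude $\hat\theta_u(\infty)=\theta_u$. The next theorem does.

**Theorem 4:** Under the assumptions of Theorem 3, for every $\hat\theta(0)$ and every vector $\ell\ne0$, the law of $\ell^{\mathrm T}\hat\theta_u(\infty)$ has no atoms. In particular, with probability one, none of the estimates of $b_0,\dots,b_{n_b},f$ converges to its true value.

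*Proof.* Replace the single value $v(T)$ by an independent copy $v'(T)$, and run the system and the algorithm again. A prime marks the second run, which has the same law as the first. The symbol $\delta$ denotes a primed quantity minus the unprimed one. For $t\ge T$, enlarge $\mathscr F_t$ by $v'(T)$. Put $\Delta=\delta v(T)$ and $\varepsilon=1/r(T)=1/r'(T)$. We shall prove that
$$\delta\hat\theta_u(\infty)=\varepsilon\,[\varphi_u(T)\Delta+o_P(1)].\tag{20}$$
The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability as $T\to\infty$.

*Step 1: The signals near time $T$.* By (14), Theorem 3 and the stability of $A$, there is a constant $\lambda_1<1$ such that
$$|\varphi(t)|+|e(t)|=O\Big(1+\sum_{j\ge0}\lambda_1^j|v(t-j)|\Big)\quad\text{a.s.}$$
The expression in parentheses has a bounded $p$th moment. Therefore, for every $\lambda\in(0,1)$ and for either run,
$$\sum_{j\ge0}\lambda^j\big(|\varphi(T+j)|+|e(T+j)|\big)=O_P(1).\tag{21}$$

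*Step 2: A stopping time.* For $t>T$ we have $\delta\varphi(t)=\delta\varphi_0(t)+J\delta x(t-1)$. Both terms vanish in the $u$-coordinates, and $|\delta\varphi_0(t)|\le C|\Delta|\lambda^{t-T}$ for some $\lambda<1$.

Fix a small constant $\epsilon_0>0$. Let $\tau+1$ be the first $t>T$ at which one of the following predictable conditions fails:
$$|\tilde\theta_v'(t-1)|\le\epsilon_0,\quad \sigma_t^2\le\epsilon_0r(t),\quad \nu'(t)^2\le r(t),\quad \tfrac12\le\frac{r'(t)}{r(t)}\le2.\tag{22}$$
By (18) for both runs, uniformly in $t>T$,
$$\big|\sqrt{r'(t)}-\sqrt{r(t)}\big|\le\Big(\sum_{T<i\le t}|\delta\varphi(i)|^2\Big)^{1/2}\le C|\Delta|+o_P(1)\big(\sqrt{r(t)}+\sqrt{r'(t)}\big).$$
Thus $\sup_{t>T}|r'(t)/r(t)-1|=o_P(1)$. Together with Theorem 3, Lemma 2 and (18), this shows that the event
$$\Omega_T=\{\tau=\infty,\ \check v(t)=0\text{ for all }t>T\}$$
has probability tending to one.

*Step 3: Removing the transient.* The immediate effect of $\Delta$ on the residuals must be separated before Lemma 4 can be used at the scale $\varepsilon$. Set $x^0(T)=0$, and for $t>T$ define the predictable quantities
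$$\psi(t)=\delta\varphi_0(t)+Jx^0(t-1),$$
$$\alpha(t)=-\mathbf d^{\mathrm T}x^0(t-1)-\psi^{\mathrm T}(t)\tilde\theta'(t-1),\qquad x^0(t)=x^0(t-1)^+[\alpha(t)].$$
Let $\epsilon_T=\min\{\epsilon_0,\sup_{t\ge T}|\tilde\theta'_v(t)|\}$, which is $o_P(1)$. For $T<t\le\tau$, (12) gives
$$\sqrt{S(x^0(t))}\le(\lambda_0+C\epsilon_0)\sqrt{S(x^0(t-1))}+C\epsilon_T|\delta\varphi_0(t)|.$$
For small $\epsilon_0$, after enlarging $\lambda<1$, we obtain
$$|\psi(t)|\le C|\Delta|\lambda^{t-T},\qquad|\alpha(t)|\le C\epsilon_T|\Delta|\lambda^{t-T},\qquad T<t\le\tau.\tag{23}$$

Put $\bar x=\delta x-x^0$ and $V(t)=(\delta\hat\theta(t),\bar x(t))$. Then $V(T)=L_T\Delta$. For $t>T$ we have $\delta\varphi(t)=\psi(t)+J\bar x(t-1)$ and
$$\delta e(t)=\delta\zeta(t)=\zeta_t(V(t-1))+\alpha(t)+\beta(t),\qquad \beta(t):=-[J\bar x(t-1)]^{\mathrm T}\tilde\theta'(t-1).\tag{24}$$
Let $\rho(t)=\delta r(t)/r'(t)$, and define the linear map
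$$H_t\vartheta=\big(\vartheta,\ -\iota\,([\varphi(t)+\varphi'(t)]^{\mathrm T}\vartheta)\,\mathbf e_1\big).$$
For $t\le\tau$, $\|H_t\vartheta\|_t\le C|\vartheta|$. Since $L_t=(\varphi,-\iota|\varphi|^2\mathbf e_1)/r$,
$$\delta L_t=G(t)+\frac{H_t\psi(t)}{r'(t)},\qquad G(t):=\frac{H_tJ\bar x(t-1)}{r'(t)}-\rho(t)L_t.$$
Equation (10) can be written as $X(t)=(\tilde\theta(t-1),x(t-1)^+[\zeta(t)])+L_te(t)$. Take differences and subtract $(0,x^0(t))$. This gives $V(t)=Y_1(t)+Y_2(t)+G(t)w(t)+R(t)$, where, omitting the argument $t$,
$$Y_1=M_tV(t-1)+\beta\,(k,\kappa\mathbf e_1)-\rho\nu'L_t,\qquad Y_2=\frac{\nu'}{r'}H_tJ\bar x(t-1),$$
$$R=\alpha L_t+\frac{e'}{r'}H_t\psi+\check vG.$$

*Step 4: The two runs stay close.* Define $Z$ as in Lemma 4, and write $W_t=W_t(V(t-1))$. Put $\Psi(t)=\sum_{T<i\le t}|\varphi(i)+\varphi'(i)||\psi(i)|$. We have
$$\delta r(t)=\sum_{T<i\le t}[\varphi(i)+\varphi'(i)]^{\mathrm T}[\psi(i)+J\bar x(i-1)].$$
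For $T<t\le\tau$, the Cauchy–Schwarz inequality gives $|\rho(t)|\le\varepsilon\Psi(t)+C(\sum_{T<i\le t}W_i)^{1/2}$. Since $W_t\le CZ(t-1)$,
$$\rho^2(t)\le C[1+\Psi^2(t)]Z(t-1).\tag{25}$$
For these $t$, Lemma 3 and (22) give
$$\|Y_1\|_t^2\le\|V(t-1)\|_{t-1}^2-(2c_0-C\epsilon_0^2)W_t+C\rho^2\nu'^2/r,$$
$$\|Y_2\|_t^2\le CW_t\,\nu'^2/r,\qquad \sigma_t^2\|G\|_t^2\le C\epsilon_0W_t+C\rho^2\sigma_t^2|k|^2.$$
In particular, $\|Y_1\|_t^2\le C(1+\Psi^2)Z(t-1)$. Young's inequality then yields
$$2\|Y_1\|_t\|Y_2\|_t+\|Y_2\|_t^2\le\tfrac12c_0W_t+C(1+\Psi^2)Z(t-1)\,\nu'^2/r.$$
The constants do not depend on $\epsilon_0\le1$. For small $\epsilon_0$, condition (15) therefore holds up to $\tau$, with $Y=Y_1+Y_2$ and the predictable sequence
$$a(t)=C[1+\Psi^2(t)]\,\big[\nu'(t)^2/r(t)+\sigma_t^2|k(t)|^2\big].$$

On $\Omega_T$, (21) and (23) give $\Psi(\infty)=O_P(1)$ and
$$\sum_{t>T}\|R(t)\|_t/\varepsilon\le C\sum_{t>T}\big(|\alpha||\varphi|+|e'||\psi|\big)=O_P(1).$$
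By (9) and (18), $\sum_{t>T}a(t)=O_P(1)$ as well. Finally, $Z(T)/\varepsilon^2\le1+C|\varphi(T)|^2\Delta^2=O_P(1)$. Lemma 4, the maximal inequality for nonnegative supermartingales, and (25) now give
$$\sum_{t>T}W_t=O_P(\varepsilon^2),\qquad\sup_{t>T}|\rho(t)|=O_P(\varepsilon).\tag{26}$$

*Step 5: Proof of (20).* Since $\delta(e/r)=(\delta e-\rho e')/r$, (24) shows that on $\Omega_T$
$$\delta\hat\theta_u(\infty)-\varepsilon\varphi_u(T)\Delta=\sum_{t>T}\frac{\varphi_u(t)}{r(t)}\big[\zeta_t(V(t-1))+\beta-\rho\nu'+\alpha-\rho w\big].$$
By (18) and (26), the first three terms contribute at most
$$C\Big(\sum_{t>T}\frac1{r(t)}\Big)^{1/2}\Big(\sum_{t>T}\big[W_t+\rho^2\nu'^2/r\big]\Big)^{1/2}=o_P(\varepsilon).$$
By (23), the fourth contributes at most $C\varepsilon\epsilon_T|\Delta|=o_P(\varepsilon)$.

The partial sums of the last term, divided by $\varepsilon$, form a local martingale. Its predictable variation is at most
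$$\sup_{t>T}(\rho(t)/\varepsilon)^2\sum_{t>T}\sigma_t^2|k(t)|^2=o_P(1).$$
Stop it before this variation exceeds a small level and apply Kolmogorov's inequality. Its supremum is then seen to be $o_P(1)$. This proves (20).

*Step 6: There are no atoms.* Fix a real number $s$. Let $E=\{\ell^{\mathrm T}\hat\theta_u(\infty)=s\}$, and let $E_T'$ be the same event for the second run. Choose $\Delta_0>0$ with $P(|\Delta|>\Delta_0)>0$. By (A3), $|\ell^{\mathrm T}\varphi_u(T)|$ is bounded away from zero along some deterministic sequence $T\to\infty$. Along this sequence, (20) gives
$$P(E\cap E_T'\cap\{|\Delta|>\Delta_0\})\to0.$$

Given $\epsilon>0$, choose an event $E_0$, determined by finitely many $v(t)$, with $P(E\triangle E_0)<\epsilon$. For large $T$, $E_0$ is unchanged by the resampling and is independent of $\Delta$. Hence $P(E_T'\triangle E_0)<\epsilon$, and the probability above is at least
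$$(P(E)-\epsilon)P(|\Delta|>\Delta_0)-2\epsilon.$$
Letting $\epsilon\to0$ gives $P(E)=0$. □

*Remark:* In case (a), the data still determine $\theta_u$. The filtered output $y(t)+\sum_i\hat a_i(t-1)y(t-i)$ equals
$$\varphi_u^{\mathrm T}(t)\theta_u+D(z)v(t)+\sum_i\tilde a_i(t-1)y(t-i).$$
The time average of $\varphi_u(t)D(z)v(t)$ tends to zero by (8), since $\sum\sigma_t^2/t^2<\infty$ and $\mu(t)\to0$. Also $\tilde a_i(t)\to0$ and $\sum_{i\le t}|y(i)|=O(t)$. By (A3), least squares regression of this filtered output on $\varphi_u(t)$ is strongly consistent. The failure in Theorem 4 is therefore due to the algorithm.

## VI. THE CASE OF HEAVIER TAILS

Some restriction such as (A5) is needed, because single noise values can outgrow $r(t)$.

**Theorem 5:** Assume (A1)–(A4) and
$$\mathrm E\big[\,|v|/m(|v|);\ |v|\ge1\,\big]=\infty.\tag{27}$$
For either algorithm, the event that $\hat\theta(t)$ is bounded and $\hat\theta_v(t)\to\theta_v$ has probability zero. Moreover, for every function $g\ge0$ with $g(s)=o(s)$ as $s\to\infty$, some symmetric law satisfies (27), $\mathrm Eg(|v|)<\infty$ and $\mathcal I=\infty$.

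*Proof.* For $K\ge1$, apply Lemma 1 to the law of $|v|/K$ restricted to $[1,\infty)$. Since $m$ is nondecreasing, (27) gives
$$\sum_tP\big(|v(t)|\ge KQ(t-1)\,\big|\,\mathscr F_{t-1}\big)=\infty\quad\text{a.s.}$$
By the conditional Borel–Cantelli lemma, $\limsup|v(t)|/Q(t-1)=\infty$ a.s.

On the event in question, (14) and (6) give $\sum_{i<t}|x(i)|^2=O(Q(t-1))$. Hence $r(t)=O(Q(t-1))$ and $\zeta(t)=O(\sqrt{r(t)})$. The increments $\hat f(t)-\hat f(t-1)=[v(t)+\zeta(t)]/r(t)$ are then unbounded, a contradiction.

For the second assertion, start with $s_0=p_0=1$. For $j\ge1$ put $m_j=1+\sum_{1\le i<j}p_is_i^2$ and $p_j=m_j/s_j$, where $s_j$ is chosen so large that
$$p_j\le p_{j-1}/2,\qquad p_jg(s_j)\le2^{-j},\qquad\log(s_j/s_{j-1})\ge m_j.$$
Give mass $p_j/2$ to each of $\pm s_j$, $j\ge1$, and the remaining mass to $0$. Then $\mathrm Eg(|v|)<\infty$, and $m(s)\le m_j+2p_js_j=3m_j$ for $s\le s_j$. Each interval $[s_{j-1},s_j]$ contributes at least $1/3$ to $\mathcal I$. Each pair $\pm s_j$ contributes at least $1/3$ to (27). □

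## VII. EXAMPLE

Take the polynomials simulated in [1],
$$A(z)=1-1.60z^{-1}+0.80z^{-2},\quad z^{-d}B(z)=0.85z^{-1}+0.65z^{-2},\quad D(z)=1-0.64z^{-1},$$
with any disturbance $f$. Let the input be a maximal-length binary sequence of period 7. Then (A1)–(A3) hold for the residual based algorithm. Table I lists the limits given by Theorems 2–5 for several symmetric nondegenerate noise laws.

TABLE I
The almost sure limits of the estimates

| Noise | Order of $m(s)$ | $\hat a_1,\hat a_2,\hat d_1$ | $\hat b_0,\hat b_1,\hat f$ |
|---|---|---|---|
| Finite variance | $1$ | true | true |
| Student, 2 degrees of freedom | $\log s$ | true | true |
| Tail $s^{-2}(\log\log s)^\beta$, $0<\beta\le1$ | $\log s\,(\log\log s)^\beta$ | true | true |
| Tail $s^{-2}(\log\log s)^\beta$, $\beta>1$ | $\log s\,(\log\log s)^\beta$ | true | random, no atoms |
| Stable of index $\alpha<2$, including Cauchy | $s^{1-\alpha/2}$ | true | random, no atoms |
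| Tail $(\log s)^{-\beta}$, $\beta>0$ | $s(\log s)^{-\beta}$ | Theorem 5 applies | Theorem 5 applies |

The second row lies outside the condition number criterion of [7]. The constant entry of $\varphi(t)$ forces the condition number to be at least $cr(t)/t$. For this noise, $Q(t)/(t\log t)$ tends to a positive constant in probability, so the lower bound is of order $\log r(t)$.

## VIII. CONCLUSIONS

Under (A1)–(A5), both SG algorithms converge almost surely and identify $A(z)$ and $D(z)$. They identify $B(z)$ and $f$ exactly when $\mathcal I=\infty$. In this setting, the hypothesis $\sum1/r(t)=\infty$ of [1] is therefore necessary as well as sufficient, and it is decided by the noise distribution alone. We have not treated feedback inputs, rates of convergence, or infinite-mean laws that satisfy neither (A5)(b) nor (27).
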